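\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}
\usepackage{bm}
\allowdisplaybreaks

\begin{document}

\title{A short proof of the weak-selection condition for opinion spreading on social networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Whether a new opinion can take over a social network is a basic question of opinion dynamics. For a binary opinion game with pairwise comparison updating on a finite, connected, undirected weighted graph, Li, Chen, Yang, and Szolnoki expressed the fixation probability of one uniformly placed holder of opinion $A$, to first order in the selection intensity $\beta$, through coalescence times of two and three random walkers. In this paper, we give a short algebraic proof of their formula for all such graphs and all score values. We differentiate the linear equations for the fixation probabilities once, and then replace every product of opinion variables by the coalescence time of the corresponding set of vertices. The formula can be read off from the result, and no sojourn times or time-dependent correlations are needed. We also show that three details of the published statement must be corrected: the remainder is $O(\beta^2)$, merged walkers move at the speed of a single walker, and the inequality for purely negative feedback is reversed. Exactly solvable examples confirm these corrections.
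\end{abstract}

\maketitle

\textbf{When people tend to copy successful neighbors, the fate of an opinion depends both on its merits and on the network. If success has only a weak influence on copying, the role of a finite connected network is captured by the times that random walkers need to meet. This connection is usually established by following the population through time and tracing opinions back to their origins. Here we obtain it by comparing two systems of linear equations. The comparison rests on one identity, whose verification amounts to checking that $0=1-1$ and $1=1+0$.}

\section{Introduction}

The formation of consensus in structured populations has been studied through many models~\cite{Castellano}, some of which treat the choice of an opinion as a game. For example, Di Mare and Latora described the exchange of opinions between two individuals in game-theoretical terms~\cite{DiMare}, and Yang examined how payoffs affect the time to consensus~\cite{Yang}. Subsequently, Li \emph{et al.} considered a model in which each opinion earns a basic score from public information and feedback scores from neighbors~\cite{Li}. Their main result is a weak-selection formula for the fixation probability $\rho_A$ of opinion $A$ on any finite connected weighted graph.

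Their derivation follows the method of Chen~\cite{Chen} and Allen \emph{et al.}~\cite{Allen}, which has three stages. First, $\rho_A$ is written as an integral over all times of the expected drift of a weighted frequency. Second, the expansion in the selection intensity is passed through this integral. Third, the resulting integrals of neutral correlations are identified with coalescence times by tracing ancestors. McAvoy and Allen gave a more economical and much more general version~\cite{McAvoyAllen}, which is the work closest to ours. They expand the drift in products of type variables, and carry out the third stage by showing that the neutral sojourn times are determined by a linear system. Recently, Zhang \emph{et al.} used pair and triple coalescence times for general pairwise games~\cite{Zhang}. Chowdhury, studying birth-death updating, started from the linear equations for the fixation probabilities, inverted the neutral generator by a time integral, and evaluated that integral through ancestral lineages~\cite{Chowdhury}.

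In this work, we prove the formula of Ref.~\cite{Li} without any of the three stages. We \emph{define} a linear functional by assigning to each product of opinion variables a coalescence time. The first-step equation for these times then says that the functional, composed with the neutral generator, sums over the initial positions of a single $A$ individual, up to a boundary term. Thus the perturbed equations never have to be solved, and the functional never has to be identified with a time integral. The only outside facts in the proof are Cramer's rule and the first-step equations of a finite Markov chain.

Several ingredients are borrowed. The action of the neutral generator on products is the algebraic form of voter-model duality~\cite{Holley}. The degree-weighted frequency is used in Refs.~\cite{Chen,Allen}, and the indexing by sets of vertices in Ref.~\cite{McAvoyAllen}. Our identity is the counterpart of Lemma~1 of Ref.~\cite{McAvoyAllen}, with an explicit functional in place of the sojourn-time operator. McAvoy and Wakeley pair a differentiated stationarity equation with the solution of a Poisson equation in a model with mutation~\cite{McAvoyWakeley}. Our contribution is the direct route from these ingredients to $\rho_A$, together with three corrections to the statement in Ref.~\cite{Li}.

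Section~\ref{model} recalls the model. Section~\ref{results} states the theorem, proves it in Secs.~\ref{identity} and~\ref{condition}, and treats special cases and an exact example. Section~\ref{conclusion} concludes.

\section{Model}\label{model}

The population occupies a connected graph $G$ with $N\ge2$ vertices and edge weights $\omega_{ij}=\omega_{ji}\ge0$, where $\omega_{ii}=0$. We put
\begin{equation*}
\omega_i=\sum_j\omega_{ij},\quad W=\sum_i\omega_i,\quad
p_{ij}=\frac{\omega_{ij}}{\omega_i},\quad \pi_i=\frac{\omega_i}{W}.
\end{equation*}
Note that $\pi_ip_{ij}=\omega_{ij}/W$ is symmetric in $i$ and $j$.

A state is a vector $\mathbf s\in\{0,1\}^G$, with $s_i=1$ for opinion $A$ and $s_i=0$ for opinion $B$. The two consensus states are $\mathbf 1$ and $\mathbf 0$, and $\mathbf e_l$ is the state in which only $l$ holds $A$.

The opinions have basic scores $\delta_A$ and $\delta_B$. Per unit of edge weight, an $A$ individual receives $a$ from an $A$ neighbor and $b$ from a $B$ neighbor, while a $B$ individual receives $c$ and $d$, respectively. The total score of $i$ is therefore
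\begin{align}
f_i(\mathbf s)={}&\delta_B+(\delta_A-\delta_B)s_i\notag\\
&+W\pi_i\sum_kp_{ik}\big[(a-b-c+d)s_is_k\notag\\
&\qquad+(b-d)s_i+(c-d)s_k+d\big].\label{score}
\end{align}
In Ref.~\cite{Li}, $a$ and $d$ are positive and $b$ and $c$ are negative. Here all six scores may be arbitrary real numbers.

Opinions are updated by pairwise comparison~\cite{Szabo}. The event $j\to i$, in which $s_i$ is replaced by $s_j$, occurs at rate $p_{ij}F_{ij}$, where
\begin{equation}
F_{ij}(\mathbf s)=\frac1{1+\exp[-\beta(f_j(\mathbf s)-f_i(\mathbf s))]}
\end{equation}
and $\beta$ is the selection intensity. We denote the new state by $\mathbf s^{j\to i}$. The graph and the scores are held fixed as $\beta\to0$.

\section{Results}\label{results}

The process is a finite Markov chain with generator
\begin{equation}
L_\beta h(\mathbf s)=\sum_{i,j}p_{ij}F_{ij}(\mathbf s)\big[h(\mathbf s^{j\to i})-h(\mathbf s)\big].
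\end{equation}
Let $\phi_\beta(\mathbf s)$ be the probability of reaching $\mathbf 1$ from $\mathbf s$, so that $\rho_A=\frac1N\sum_l\phi_\beta(\mathbf e_l)$. Since $G$ is connected and $F_{ij}>0$, consensus can be reached from every state. Hence $\phi_\beta$ is the unique solution of the first-step equations~\cite{Norris}
\begin{equation}
L_\beta\phi_\beta=0,\qquad \phi_\beta(\mathbf 0)=0,\qquad\phi_\beta(\mathbf 1)=1.\label{backward}
\end{equation}
The first equation holds trivially at the two consensus states. By Cramer's rule, $\phi_\beta$ is a smooth function of $\beta\in\mathbb R$.

\subsection{Coalescing random walks}

Place one walker on each vertex of a set $I\subseteq G$. Each walker jumps independently from $i$ to $j$ at rate $p_{ij}/2$, and walkers that meet become a single walker. Let $T_I$ be the expected time until at most one walker remains. It is finite because $G$ is finite and connected. We have $T_I=0$ for $|I|\le1$, and conditioning on the first jump gives
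\begin{equation}
\frac12\sum_{i\in I}\sum_jp_{ij}\big(T_{(I\setminus\{i\})\cup\{j\}}-T_I\big)=-1,\quad |I|\ge2.\label{rec}
\end{equation}
We write $T_{ij}=T_{\{i,j\}}$ and $T_{ijk}=T_{\{i,j,k\}}$, allowing repeated indices. In the units of Ref.~\cite{Li}, the coalescence times are
\begin{equation}
\tau_{ij}=2T_{ij},\qquad\tau_{ijk}=3T_{ijk}.\label{tau}
\end{equation}

\textbf{Theorem.} \emph{For every graph and all scores as in Sec.~\ref{model},}
\begin{equation}
\rho_A=\frac1N+\beta\,\Gamma+O(\beta^2),\label{main}
\end{equation}
\emph{where, with the coalescence times of Eq.~\eqref{tau},}
\begin{align}
\Gamma={}&\frac W2(a-b-c+d)\sum_{i,j,k}\pi_i^2p_{ij}p_{ik}\frac{\tau_{ijk}-\tau_{iik}}{3N}\notag\\
&+\frac W2(b-d)\sum_{i,j}\pi_i^2p_{ij}\frac{\tau_{ij}}{2N}\notag\\
&+\frac W2(c-d)\sum_{i,j,k}\pi_i^2p_{ij}p_{ik}\frac{\tau_{jk}-\tau_{ik}}{2N}\notag\\
&+\frac{\delta_A-\delta_B}2\sum_{i,j}\pi_ip_{ij}\frac{\tau_{ij}}{2N}.\label{Gamma}
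\end{align}

These are Eqs.~(29) and~(30) of Ref.~\cite{Li}, where $\Gamma$ is denoted by $\langle D'\rangle^\circ_{\mathbf u}$. Two points require care. First, the remainder is printed there as $o(\beta^2)$. Second, the derivation there uses Eq.~\eqref{tau}, but the recurrence offered for computing $\tau_{ijk}$, Eq.~(28) there, lets a merged pair move twice as fast as a single walker. Its lines with exactly two equal indices must be replaced by $\tau_{iik}=\tau_{iki}=\tau_{kii}=\frac32\tau_{ik}$. Its other lines and the recurrence for $\tau_{ij}$ agree with Eq.~\eqref{rec}. Section~\ref{exact} shows that the statement is false if either change is omitted.

\subsection{Summing over the initial vertex}\label{identity}

The monomials $s_I=\prod_{i\in I}s_i$ with $I\subseteq G$, including $s_\emptyset=1$, form a basis of the real functions on $\{0,1\}^G$. We can thus define a linear functional $\Lambda$ by
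\begin{equation}
\Lambda(s_I)=T_I.
\end{equation}

\textbf{Lemma.} \emph{Every function $h$ with $h(\mathbf 0)=0$ satisfies}
\begin{equation}
\sum_lh(\mathbf e_l)=h(\mathbf 1)+\Lambda(L_0h).\label{key}
\end{equation}

\emph{Proof.} By linearity, it suffices to take $h=s_I$ with $I\ne\emptyset$. At $\beta=0$, the event $j\to i$ has rate $p_{ij}/2$. It leaves $s_I$ unchanged if $i\notin I$. If $i\in I$, it turns $s_I$ into $s_{(I\setminus\{i\})\cup\{j\}}$, because $s_j^2=s_j$. So $\Lambda(L_0s_I)$ is the left-hand side of Eq.~\eqref{rec}. Consequently, Eq.~\eqref{key} reads $0=1-1$ when $|I|\ge2$, and $1=1+0$ when $|I|=1$. \hfill$\square$

\subsection{Condition for $\rho_A>\frac1N$}\label{condition}

\emph{Proof of the theorem.} A prime denotes $\partial/\partial\beta$ at $\beta=0$. The weighted frequency $\hat s=\sum_i\pi_is_i$ satisfies
\begin{equation*}
L_\beta\hat s=\sum_{i,j}\pi_ip_{ij}F_{ij}\,(s_j-s_i).
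\end{equation*}
At $\beta=0$ we have $F_{ij}=\frac12$ and $F'_{ij}=\frac14(f_j-f_i)$. The symmetry of $\pi_ip_{ij}$ therefore gives
\begin{equation}
L_0\hat s=0,\qquad L'\hat s=-\frac12\sum_{i,j}\pi_ip_{ij}(s_j-s_i)f_i.\label{drift}
\end{equation}
Thus $\hat s$ solves Eq.~\eqref{backward} at $\beta=0$, so that $\phi_0=\hat s$ and the neutral value of $\rho_A$ is $1/N$.

Differentiating Eq.~\eqref{backward} yields $L_0\phi'=-L'\hat s$ and $\phi'(\mathbf 0)=\phi'(\mathbf 1)=0$. The lemma with $h=\phi'$ now gives
\begin{equation}
N\rho_A'=\frac12\sum_{i,j}\pi_ip_{ij}\,\Lambda\big[(s_j-s_i)f_i\big].\label{compact}
\end{equation}
By Eq.~\eqref{score}, $f_i$ contains four kinds of monomials. The definition of $\Lambda$ gives their contributions:
\begin{align*}
\Lambda[(s_j-s_i)s_is_k]&=T_{ijk}-T_{ik}=(\tau_{ijk}-\tau_{iik})/3,\\
\Lambda[(s_j-s_i)s_i]&=T_{ij}=\tau_{ij}/2,\\
\Lambda[(s_j-s_i)s_k]&=T_{jk}-T_{ik}=(\tau_{jk}-\tau_{ik})/2,\\
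\Lambda[s_j-s_i]&=0.
\end{align*}
Inserting their coefficients from Eq.~\eqref{score} and using $\sum_kp_{ik}=1$, we obtain $\rho_A'=\Gamma$. Since $\rho_A$ is smooth in $\beta$, Eq.~\eqref{main} follows. \hfill$\square$

Accordingly, opinion $A$ is favored under weak selection, in the sense that $\rho_A>1/N$ to first order in $\beta$, if and only if
\begin{equation}
\Gamma>0.
\end{equation}
More precisely, if $\Gamma\ne0$, then $\rho_A-1/N$ has the sign of $\Gamma$ for all sufficiently small $\beta>0$. If $\Gamma=0$, then $\rho_A-1/N=O(\beta^2)$.

\subsection{Theoretical results for representative cases}

To recover the three cases of Ref.~\cite{Li}, we collect the terms of Eq.~\eqref{Gamma} by score:
\begin{equation*}
2N\Gamma=aK_a+bK_b-cK_c-dK_d+(\delta_A-\delta_B)K_\delta.
\end{equation*}
Here $K_\delta=\sum_{i,j}\pi_ip_{ij}T_{ij}>0$ and, with $q_{ijk}=\omega_{ij}\omega_{ik}/W$,
\begin{align*}
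K_a&=\sum_{i,j,k}q_{ijk}(T_{ijk}-T_{ik}),\\
K_b&=\sum_{i,j,k}q_{ijk}(T_{ij}+T_{ik}-T_{ijk}),\\
K_c&=\sum_{i,j,k}q_{ijk}(T_{ijk}-T_{jk}),\\
K_d&=\sum_{i,j,k}q_{ijk}(T_{ij}+T_{jk}-T_{ijk}).
\end{align*}

We need the signs of $K_a$ and $K_b$. Start coalescing walkers at $i$ and at neighbors $j,k$ of $i$. Let $M_j$ and $M_k$ be the times at which the walker from $i$ merges with those from $j$ and $k$. Any two of the walkers move as a two-walker system, so $E[M_j]=T_{ij}$ and $E[M_k]=T_{ik}$, while $E[\max(M_j,M_k)]=T_{ijk}$.

The bracket in $K_b$ is thus $E[\min(M_j,M_k)]>0$, and so $K_b>0$. The bracket in $K_a$ is $E[\max(M_j-M_k,0)]\ge0$. It is positive if $j\ne k$, since the first jump may be from $i$ to $k$. When $N\ge3$, some vertex has two distinct neighbors, and so $K_a>0$.

\textbf{Case I:} Let $a=b=c=d=0$. Then $A$ is favored if and only if $\delta_A>\delta_B$.

\textbf{Case II:} Let $\delta_A=\delta_B$, $b=c=0$, and $a,d>0$. For $N\ge3$, opinion $A$ is favored if and only if
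\begin{equation}
\frac ad>\Big(\frac ad\Big)^*=\frac{K_d}{K_a},
\end{equation}
which is the condition of Ref.~\cite{Li}. For $N=2$, we have $K_a=K_d=0$ and there is no threshold.

\textbf{Case III:} Let $\delta_A=\delta_B$, $a=d=0$, and $b,c<0$. Then $A$ is favored if and only if $bK_b>cK_c$, that is,
\begin{equation}
\frac bc<\Big(\frac bc\Big)^*=\frac{K_c}{K_b}.
\end{equation}
The expression for the threshold is that of Ref.~\cite{Li}, but the inequality is opposite to the printed one, because $c$ is negative. As a check, a single edge of unit weight has $\rho_A=1/(1+e^{-\beta(b-c)})$. For $\beta>0$, this exceeds $1/2$ exactly when $b/c<1$.

\subsection{Exact results on a small network}\label{exact}

To test the theorem, we solve the model on the path $1$--$2$--$3$ with unit weights, taking $a=1$ and all other scores zero. Put $x=\phi_\beta(1,1,0)=\phi_\beta(0,1,1)$. Equation~\eqref{backward} gives
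\begin{gather*}
\phi_\beta(\mathbf e_1)=\phi_\beta(\mathbf e_3)=\frac x3,\qquad\phi_\beta(\mathbf e_2)=\frac{2x}3,\\
1-x=\frac{e^{-\beta}}2\Big(x-\frac x3\Big).
\end{gather*}
Hence $x=3/(3+e^{-\beta})$ and
\begin{equation}
\rho_A=\frac4{9+3e^{-\beta}}=\frac13+\frac\beta{12}-\frac{\beta^2}{48}+O(\beta^3).\label{path}
\end{equation}
In particular, the remainder in Eq.~\eqref{main} cannot be improved to $o(\beta^2)$.

On this graph, Eq.~\eqref{Gamma} reduces to $\Gamma=(\tau_{123}-\tau_{221})/36$. The solution of Eq.~\eqref{rec} is $T_{12}=T_{23}=5/3$ and $T_{13}=T_{123}=8/3$. Thus $\Gamma=(8-5)/36=1/12$, in agreement with Eq.~\eqref{path}.

In contrast, the recurrence printed in Ref.~\cite{Li} becomes
\begin{align*}
\tau_{221}&=2+\tfrac13\tau_{113},&\tau_{113}&=2+\tfrac23\tau_{221}+\tfrac13\tau_{112},\\
\tau_{112}&=2+\tfrac16\tau_{113},&\tau_{123}&=2+\tfrac23\tau_{221}+\tfrac13\tau_{113}.
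\end{align*}
It gives $\tau_{221}=50/13$ and $\tau_{123}=250/39$. The terms with $j=k$ in Eq.~\eqref{Gamma} still sum to zero, so these values lead to the incorrect coefficient $25/351$. By continuity, both discrepancies persist for small $b,c<0$ and small $d>0$.

\section{Conclusion}\label{conclusion}

We have proved the first-order formula of Li \emph{et al.}, with the corrections described above, for all scores and every finite, connected, undirected weighted graph without self-loops. The proof consists of one differentiation and one application of Eq.~\eqref{key}. It treats sets of one, two, and three vertices together. It also shows why larger sets do not enter the answer: the scores are quadratic, so the argument of $\Lambda$ in Eq.~\eqref{compact} has degree at most three.

The expansion concerns a fixed network, and we make no claim that its remainder is uniform in the size or the weights. The Appendix, which the proof does not use, recovers the time-integral form of $\Gamma$ and shows that the simplification does not depend on special features of this model.

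\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\emph{Time-integral form.} Reference~\cite{Li} also writes the first-order coefficient as a time integral of $D'=L'\hat s$. Let $E^\circ_{\mathbf s}$ denote expectation for the neutral chain $\mathbf S(t)$ started at $\mathbf s$. Since $L_0\phi'=-D'$, the time derivative of $E^\circ_{\mathbf s}[\phi'(\mathbf S(t))]$ is $-E^\circ_{\mathbf s}[D'(\mathbf S(t))]$. Moreover, $E^\circ_{\mathbf s}[\phi'(\mathbf S(t))]\to0$, because $\phi'$ vanishes at consensus. For every initial state, it follows that
\begin{equation}
\phi_\beta(\mathbf s)=\hat s+\beta\int_0^\infty E^\circ_{\mathbf s}[D'(\mathbf S(t))]\,\mathrm dt+O(\beta^2).
\end{equation}
The average of this integral over $\mathbf s=\mathbf e_l$ is, by definition, $\langle D'\rangle^\circ_{\mathbf u}$. It therefore equals $\Gamma$.

\emph{Other update rules and initial conditions.} As in Ref.~\cite{McAvoyAllen}, let an event be a map $\alpha:G\to G$ that replaces each $s_i$ by $s_{\alpha(i)}$. Assume that its rate is smooth in $\beta$ and has a state-independent value $r_\alpha$ at $\beta=0$. Assume also that some composition of maps with $r_\alpha>0$ is constant. Then Eq.~\eqref{backward} has a unique, smooth solution for small $\beta$.

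The chain on nonempty sets that moves from $I$ to $\alpha(I)$ at rate $r_\alpha$ can reach one fixed singleton from every set. It thus has a unique stationary distribution, which is supported on singletons. Call its weights $\pi_i$ and put $\hat s=\sum_i\pi_is_i$. Stationarity gives $L_0\hat s=0$, so $\phi_0=\hat s$.

Let $\mu(h)$ be the mean of $h$ under any initial distribution that does not depend on $\beta$. In place of Eq.~\eqref{rec}, take any solution of
\begin{equation}
\sum_\alpha r_\alpha\big(T_{\alpha(I)}-T_I\big)=\mu(s_I)-\mu(\hat s),\quad I\ne\emptyset.\label{general}
\end{equation}
A solution exists because the right-hand side has mean zero under the unique stationary distribution. Set $\Lambda(s_I)=T_I$, with $T_\emptyset=0$. Equation~\eqref{general} says that $\mu(h)=\mu(\hat s)h(\mathbf 1)+\Lambda(L_0h)$ for every nonconstant monomial $h$, and hence whenever $h(\mathbf 0)=0$. Taking $h=\phi'$ as before, we obtain
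\begin{equation}
\mu(\phi_\beta)=\mu(\hat s)-\beta\,\Lambda(L'\hat s)+O(\beta^2).
\end{equation}

\end{document}
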